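# ON THE POSSIBLE LIMIT LAWS FOR WEIGHTED DEVIATIONS OF KERNEL ESTIMATES FOR DISTRIBUTION DENSITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Giné, Koltchinskii and L. Sakhanenko (2004), and later Kartashov and A. Sakhanenko (2018), gave conditions under which the weighted uniform deviation $\beta_n$ of a kernel density estimate on the line has a double exponential limit. We determine which laws can take its place. Let the bandwidth vary regularly with index in $(-1,0)$. Let the kernel have compact support and bounded variation, and be continuous and non-zero at the origin. Then, for any density and any weight that does not vanish almost surely, every limit law $F$ of the whole sequence $(\beta_n-a_n)/b_n$ with $b_n/a_n\to0$ has completely monotone $-\log F$. For kernels with a Pickands exponent, all such laws occur. If such a kernel is symmetric and unimodal and the weight is bounded, the constant in the local variance condition of Kartashov and Sakhanenko, which is below $1/12$, can be replaced by any $c<2$, and for each $c\ge2$ we list all limits. An example shows that their theorem needs a further assumption for unbounded weights.

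**Keywords:** kernel density estimators, weighted sup-norm, extremal types, completely monotone function.

## 1. Introduction

Suppose that the observations $X,X_1,X_2,\dots$ are independent and have a common density $f$ on $\mathbb R$. For a kernel $K$, bandwidths $h_n$ and a Borel weight $\psi:\mathbb R\to[0,\infty)$, put

$$f_n(t)=\frac1{nh_n}\sum_{i=1}^nK\Big(\frac{t-X_i}{h_n}\Big),\qquad \beta_n(B)=\sqrt{nh_n}\,\sup_{t\in B}\psi(t)|f_n(t)-\mathbf Ef_n(t)|,$$

and let $\beta_n=\beta_n(\mathbb R)$, $\ell_n=|\log h_n|$.

Giné, Koltchinskii and Sakhanenko [2] extended the theorem of Bickel and Rosenblatt [1] to the whole line. Under the regularity assumptions of [3] and several others, they proved that

$$\mathbf P\big(A_n(\beta_n-A_n)\le x\big)\to e^{-e^{-x}}\tag{1}$$

for certain $A_n\sim\sqrt{2\ell_n}$. Kartashov and Sakhanenko [4] required regularity only on a compact set $D$. Outside $D$ they imposed a tail condition and bounds on

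$$\hat w_n(t)=\frac{\overline\psi_{h_n/2}^{\,2}(t)\,p_{h_n}(t)}{h_n},\quad\text{where}\quad \overline\psi_h(t)=\sup_{|y|\le h}\psi(t+y),\quad p_h(t)=\mathbf P(|X-t|<h).$$

Our aim is to find how far these bounds can be relaxed, and what remains of (1) without them.

Let $\mathcal M$ be the class of distribution functions of the form

$$F(x)=\exp\Big\{-\int_{(0,\infty)}e^{-sx}\mu(ds)\Big\}\ \text{ for }x>\omega,\qquad F(x)=0\ \text{ for }x<\omega.\tag{2}$$

Here $\omega\in[-\infty,\infty)$, and $\mu$ is a measure for which the integral is finite when $x>\omega$. The class contains the double exponential law, the Fréchet laws ($\mu(ds)$ proportional to $s^{p-1}ds$) and the exponential law ($\mu\{j\}=1/j$, $j\ge1$). It contains no non-degenerate normal law.

Under the assumptions on $K$ and $h_n$ listed below, Theorem 1 shows that $\mathcal M$ is exactly the class of limits of $(\beta_n-a_n)/b_n$ with $b_n/a_n\to0$. No regularity or tail condition on $f$ and $\psi$ is needed, because conditions of the type introduced in [4] then hold automatically along a subsequence. Theorems 3 and 4 concern the normalization in (1) and the best constant in the bound on $\hat w_n$.

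## 2. Main results

### 2.1. Main assumptions

The following three conditions are assumed throughout.

**(H)** $h_n=n^{-\eta}L(n)$, where $0<\eta<1$ and $L$ varies slowly.

**(K₀)** $K$ is right-continuous, vanishes outside $[-1/2,1/2]$, has total variation $K_1<\infty$, and $\int K^2=1$. Moreover, $K$ is continuous at $0$ and $K(0)\ne0$.

**(W)** $\mathbf P(\psi(X)>0)>0$.

Next we recall the conditions of [4], which are used only where named. Put $w=\psi\sqrt f$ and $\lambda_n=\sqrt{nh_n\ell_n}$.

**(K)** $\int(K(v+t)-K(v))^2dv\sim C_1|t|^\alpha$ as $t\to0$, with $C_1>0$ and $0<\alpha\le2$.

**(A)** $\sup_{\mathbb R}w=1$.

**(D)** $D$ is a finite union of disjoint compact intervals of positive length. On $D$, the functions $f,\psi$ are positive and $w$ is piecewise monotone with supremum 1. The ratios $f(t+y)/f(t)$ and $\psi(t+y)/\psi(t)$ are $1+o(1/|\log h|)$ uniformly in $t,t+y\in D$, $|y|\le h\to0$.

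**(∂D)** $\hat w_n(t)=o(\ell_n)$ for $t\in\partial D$.

**($\overline D_c$)** For some $\varepsilon>0$ and all large $n$, we have $\hat w_n(t)\le c$ whenever $(t-h_n,t+h_n)\cap D=\emptyset$ and $\overline\psi_{2h_n}(t)\le\varepsilon\lambda_n$.

**(T)** $n\mathbf P(\overline\psi_{2h_n}(X)>\varepsilon\lambda_n)\to0$ for all $\varepsilon>0$.

Condition (T) holds for every bounded weight. The numbers $A_n\sim\sqrt{2\ell_n}$ are chosen so that

$$C_K\int_D(A_n/w(y))^{2/\alpha-1}e^{-A_n^2/(2w^2(y))}dy\sim h_n,\tag{3}$$

where $C_K>0$ depends only on $K$; see [4, Subsection 2.1].

Let $D_n=\{t\in D:\operatorname{dist}(t,\partial D)\ge h_n/2\}$. The only result of [4] that we use is its Proposition 5: under (K), (A) and (D),

$$\mathbf P\big(A_n(\beta_n(D_n)-A_n)\le x\big)\to e^{-e^{-x}}.\tag{4}$$

### 2.2. Main results

**Theorem 1.** *(i) If $a_n,b_n>0$, $b_n/a_n\to0$ and*

$$(\beta_n-a_n)/b_n\Rightarrow F\tag{5}$$

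*for a distribution function $F$, then $F\in\mathcal M$.*

*(ii) Let (K) hold. For every $F\in\mathcal M$ there are a density and a bounded weight, satisfying (A), (D) and (∂D), for which (5) holds with $a_n\sim A_n$ and $b_n/a_n\to0$.*

**Corollary 2.** *There are no real $a_n$ and positive $b_n$ for which $(\beta_n-a_n)/b_n$ converges to the standard normal law.*

With the normalization of (1), only the following members of $\mathcal M$ can appear:

$$F(x)=\mathbb 1\{x\ge\omega\}\exp\Big\{-e^{-x}-\int_{(0,1]}e^{-sx}\nu(ds)\Big\},\qquad \nu\text{ a finite measure}.\tag{6}$$

**Theorem 3.** *Let (K) hold.*

*(i) Under (A) and (D), any limit law of $A_n(\beta_n-A_n)$ has the form (6). If $\psi$ is bounded, then $\omega=-\infty$.*

*(ii) Every law (6) with $\omega=-\infty$ is such a limit for some density and bounded weight satisfying (A), (D) and (∂D).*

*(iii) If $h_n=n^{-\eta}$, every law (6) with finite $\omega$ is such a limit for some density and weight satisfying (A), (D), (∂D) and (T). If $\nu=0$, they may also be chosen to satisfy ($\overline D_c$) for all $c>0$.*

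**Theorem 4.** *Let (K) hold, and let $K^2(v)$ coincide a.e. with a non-increasing function of $|v|$. Consider all densities and bounded weights satisfying (A), (D), (∂D) and ($\overline D_c$).*

*(i) If $c<2$, then (1) holds for all of them.*

*(ii) If $c\ge2$, the limit laws of $A_n(\beta_n-A_n)$ are exactly the laws (6) with $\omega=-\infty$ and $\nu$ concentrated on $[2/c,1]$.*

In these theorems convergence is along the whole sequence. This restriction is essential.

**Proposition 5.** *There are one density and one weight such that, for every distribution function $F$, convergence (5) holds along some subsequence with $b_n/a_n\to0$.*

### 2.3. Comparison with earlier results

Theorem 1 of [4] asserts (1) under (K), (A), (D), (∂D), (T) and ($\overline D_c$) with $c=\eta/(3K_1^2)<1/12$. In the setting of Theorem 4 the true threshold is 2, for all $\eta$ and $K$.

Theorem 3(iii) with $\nu=0$ contradicts that assertion for unbounded weights. The reason lies in [4, Lemma 22]. There the deviation on a window without observations is taken to be zero, whereas it equals $\sqrt{nh_n}\,\psi|\mathbf Ef_n|$. That lemma plays no part in (4). Examples showing that some regularity in the tails is needed appeared already in [3, Examples 2.11 and 2.12].

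Other limits were identified in [2] under regularity assumptions. In that setting the competing term is $\max_i\psi(X_i)$; see [3, Theorem 2.1]. The laws in Theorem 1(ii) have a different origin, since the weight is bounded. Chernozhukov, Chetverikov and Kato [5] approximate such suprema by Gaussian ones for bounded densities and weights, without describing the limits. For maxima of independent, non-identically distributed variables see Mejzler [6] and, in the Gaussian case, [7]. Proposition 5 is an analogue of Green's theorem [8] on partial attraction of maxima.

Several of our tools are classical. Lemma 11 is a form of known facts on Gaussian suprema [9, 10, 11], and the subsequence in Section 4 is chosen in the manner of Pólya peaks. We do not classify the limits for which $b_n/a_n\not\to0$.

## 3. Proofs of main results

### 3.1. Main auxiliary propositions

Below, $n$ is large, $h=h_n$, and $C$ denotes constants independent of $n$ and $j$. The probability space is complete, so our suprema are measurable. They may be infinite.

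Put $S_n=nh(f_n-\mathbf Ef_n)$. If $U(x)$ is the centered number of observations in $(t_0-h,x]$, then Fubini's theorem gives

$$S_n(t)=\int U(t-vh)\,dK(v),\qquad|t-t_0|\le h/2.\tag{7}$$

The process $U(x)/(1-\mathbf P(t_0-h<X\le x))$ is a martingale, and $\sup_tp_h(t)\to0$. Hence, by Doob's inequality,

$$\mathbf E\beta_n^2([t_0-h/2,t_0+h/2])\le C\hat w_n(t_0).\tag{8}$$

Introduce the cells $I_j=[jh-h/2,jh+h/2)$ and the windows $\Delta_j=(jh-h,jh+h)$. Let $p_j=\mathbf P(X\in\Delta_j)$ and $m_j=np_j$, so that $\sum_jp_j=2$.

Let $\varphi_n\ge0$ be Borel functions, with $n$ running through an infinite set, and put $\phi_j=\sup_{I_j}\varphi_n$. We call $\varphi_n$ *admissible* if, for some integer $q\ge2$,

$$\sup_j\phi_j\to0,\qquad\sup_j\phi_j^2m_j\to0,\qquad\sum_jm_j\phi_j^q\to0.\tag{9}$$

Decreasing $\varphi_n$ preserves admissibility. For a Wiener process $W$ define

$$Z(\varphi_n)=\sup_t\varphi_n(t)|S_n(t)|,\qquad G_n(t)=\int K\Big(\frac{t-x}h\Big)\sqrt{nf(x)}\,dW(x),$$

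$$M_j=\sup_{I_j}\varphi_n|G_n|,\qquad\sigma_j^2=\sup_{I_j}\varphi_n^2\,\mathbf EG_n^2.$$

The analogue of (7) gives a continuous version of $G_n$. It also shows that $M_j$ is stochastically smaller than $K_1\phi_j\sup_{0\le x\le m_j}|W(x)|$. We have

$$\mathbf EM_j\le2K_1\phi_j\sqrt{m_j},\qquad\sigma_j\le K_1\phi_j\sqrt{m_j}.\tag{10}$$

**Proposition 6.** *Suppose that $a_n>0$ and $\beta_n/a_n\to1$ in probability, and put $u_n=a_n\sqrt{nh_n}$. There are an infinite set $\mathcal N$ and numbers $\delta_n\to0$, with $\delta_nu_n\to\infty$, such that the following holds along $\mathcal N$.*

*Let $\varphi_n=\psi/u_n$ on the cells where $\sup_{I_j}\psi\le\delta_nu_n$, and $\varphi_n=0$ elsewhere. Then $\varphi_n$ is admissible, and there are non-random $z_n\in[0,\infty]$ with*

$$\mathbf P\big(\beta_n/a_n=\max\{z_n,Z(\varphi_n)\}\big)\to1.\tag{11}$$

*If $a_n\sim\sqrt{2\ell_n}$, then also*

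$$\sum_jm_j\phi_j^2=O\big(1/(h_n\ell_n)\big).\tag{12}$$

**Proposition 7.** *Let $\varphi_n$ be admissible and $v_n\to1$.*

*(a) We have $\mathbf P(Z(\varphi_n)\le v_n)-\mathbf P(\sup_jM_j\le v_n)\to0$.*

*(b) Suppose that these probabilities are bounded away from zero. Let $0<\rho_n\to0$ and $s_j=\rho_n/\sigma_j^2$. There are measures $\mu_n$ of bounded total mass, concentrated on the finite values among the $s_j$, such that for each $y\ge0$*

$$\mathbf P\big(Z(\varphi_n)\le v_n+\rho_ny\big)=\exp\Big\{-\int e^{-sy}\mu_n(ds)\Big\}+o(1).\tag{13}$$

*If the finite $s_j$ are bounded uniformly in $j$ and $n$, then (13) holds for each real $y$.*

**Proposition 8.** *Let (K) hold and $0\le s_0<1$. Let each of $H_1,H_2,\dots$ be a finite, possibly empty, sum of terms $ae^{-sx}$ with $a>0$ and $s_0<s<1$.*

*There are a $C^\infty$ density and a weight $\psi\le2$, of class $C^\infty$ outside $\{0,1\}$, with the following properties. They satisfy (A), (D) and (∂D) with $D=[0,1]$, and also ($\overline D_{2/s_0}$) if $s_0>0$. For some $\vartheta_n\in[0,1]$ and integers $k_n\to\infty$ with $k_n\le\log\ell_n$,*

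$$\mathbf P(\beta_n^2\le A_n^2+2x_n)=\exp\big\{-e^{-x_n}-\vartheta_nH_{k_n}(x_n)-(1-\vartheta_n)H_{k_n+1}(x_n)\big\}+o(1)\tag{14}$$

*whenever $x_n$ is bounded below and $x_n=o(\ell_n)$.*

These propositions are proved in Sections 4–6. We also use the Borell–Sudakov–Tsirelson inequality [11]. If $M$ is the supremum of the modulus of a bounded, separable, centered Gaussian process with maximal variance $\sigma^2$, then

$$\mathbf P(M>v)\le\exp\{-(v-\mathbf EM)^2/(2\sigma^2)\},\qquad v\ge\mathbf EM.\tag{15}$$

**Lemma 9.** *Let $\varphi_n$ be admissible and satisfy (12). Suppose that $s_j:=1/(A_n^2\sigma_j^2)\ge1+\varepsilon$ for all $j$, where $\varepsilon>0$ is fixed. Then $\mathbf P(Z(\varphi_n)>v_n)\to0$ for every $v_n\to1$.*

*Proof.* By (10) and (15), uniformly in $j$,

$$\mathbf P(M_j>v_n)\le h^{(1-o(1))s_j}\le(1+\varepsilon)s_j^{-1}h^{1+\varepsilon/2}.$$

The second step uses that $se^{-\lambda s}$ decreases for $s\ge1/\lambda$. By (10) and (12), $\sum_js_j^{-1}=O(1/h)$. It remains to sum over $j$ and apply Proposition 7(a). □

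### 3.2. Proofs of Theorem 1 and Corollary 2

(i) Since $\beta_n/a_n\to1$ in probability, Proposition 6 applies. Let $\omega=\inf\{x:F(x)>0\}$, and take a continuity point $x_0>\omega$ of $F$. Put $\rho_n=b_n/a_n$ and $v_n=1+\rho_nx_0$.

As $F(x_0)>0$, relation (11) forces $z_n\le v_n$ for large $n\in\mathcal N$. Hence the left side of (13) tends to $F(x_0+y)$ at continuity points with $y\ge0$. If $\mu'$ is a weak limit point of $\mu_n$ on $[0,\infty]$, we obtain

$$F(x_0+y)=\exp\Big\{-\int_{[0,\infty)}e^{-sy}\mu'(ds)\Big\},\qquad y>0.$$

Here $\mu'\{0\}=0$, because $F(\infty)=1$. By uniqueness of Laplace transforms, the measure $e^{sx_0}\mu'(ds)$ on $(0,\infty)$ does not depend on $x_0$. This proves (2).

(ii) Let $F$ be given by (2). Restrict $\mu$ to $[1/k,k-1]$, and round each point down to a multiple of $1/k$. Let $\tilde H_k$ be the Laplace transform of the resulting measure. If $\omega$ is finite, add $e^{-k(x-\omega)/2}$ to $\tilde H_k(x)$.

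Then $\tilde H_k(x)\to-\log F(x)\in[0,\infty]$ for $x\ne\omega$. By monotonicity, $\tilde H_k(x+o(1))$ has the same limit. Apply Proposition 8 with $s_0=0$ to

$$H_k(x)=\tilde H_k\big((x-k^{3/2})/k\big),$$

and put $a_n=(A_n^2+2k_n^{3/2})^{1/2}$, $b_n=k_n/a_n$.

We have $(a_n+b_nx)^2=A_n^2+2x_n$ with $x_n=k_n^{3/2}+k_nx+o(1)\to\infty$. Both $H_{k_n}(x_n)$ and $H_{k_n+1}(x_n)$ tend to $-\log F(x)$ for $x\neq\omega$. So (14) gives (5). □

To prove Corollary 2, suppose that the limit in (5) is standard normal. Since $\beta_n\ge0$, we must have $a_n/b_n\to+\infty$, and Theorem 1(i) applies. But a non-degenerate law (2) satisfies $1-F(x)\ge e^{-Cx}$ for large $x$, which is false for the normal law. □

### 3.3. Proof of Theorem 3

(i) By Theorem 1, the limit $F$ has the form (2). Take $\varphi_n$ from Proposition 6 with $a_n=A_n$, and let $\rho_n=A_n^{-2}$.

Fix $\varepsilon>0$. By Lemma 9, the cells with $s_j>1+\varepsilon$ can be discarded. Apply Proposition 7(b) to the remaining cells, with $v_n=1+\rho_nx_0$ and $x_0>\omega$. Along a subsequence we get

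$$\mathbf P\big(Z(\varphi_n)\le1+x/A_n^2\big)\to\exp\Big\{-\int e^{-sx}\mu''(ds)\Big\}\quad\text{for all real }x,\tag{16}$$

where $\mu''$ is a finite measure on $[0,1+\varepsilon]$.

For $x>x_0$ this limit equals $F(x)$, so $\mu''=\mu$. Since $\varepsilon$ is arbitrary, $\mu$ is finite and concentrated on $(0,1]$. If $\psi$ is bounded, then eventually $Z(\varphi_n)=\beta_n/A_n$, and (16) gives $\omega=-\infty$.

In any case $f$ and $\psi$ are bounded on $D$. Thus $\varphi_n=\psi/u_n$ on every cell contained in $D$. By (8), the rest of $D_n$ contributes $O_{\mathbf P}(1)$ to $\beta_n(D_n)$. Comparing (16) with (4), we find $\int e^{(1-s)x}\mu(ds)\ge1$ for all $x$. Letting $x\to-\infty$ gives $\mu\{1\}\ge1$, which proves (6).

(ii) Approximate $\nu$ weakly by finitely supported measures on $(0,1)$, and apply Proposition 8 to their Laplace transforms.

Part (iii) is proved in Subsection 6.3. □

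### 3.4. Proof of Theorem 4

Put $u_n=A_n\sqrt{nh}$, $E_n=\{t:\operatorname{dist}(t,D)>3h/2\}$ and $B_n=\mathbb R\setminus(D_n\cup E_n)$.

The set $B_n$ is covered by intervals of length $h$ centered at the points of $\partial D$ and at the points at distance $h$ from $D$. By (8), (∂D) and ($\overline D_c$),

$$\beta_n(B_n)=o_{\mathbf P}(A_n).\tag{17}$$

Let $t\in E_n$ and $0<z\le h_n/2$. Let $m\ge n$ be the largest index with $h_m\ge z$. Since $h_{m+1}/h_m\to1$, we have $h_m\le(1+o(1))z\le h_n$, uniformly in $z$. Condition ($\overline D_c$) at time $m$ therefore gives $\psi^2(t)p_z(t)\le(c+o(1))z$.

Up to null sets, $\{K^2>y\}=(-z_y,z_y)$, and $\int_0^\infty2z_y\,dy=1$. Consequently,

$$\frac{\psi^2(t)}h\,\mathbf EK^2\Big(\frac{t-X}h\Big)=\frac1h\int_0^\infty\psi^2(t)\,p_{hz_y}(t)\,dy\le\frac c2+o(1)\tag{18}$$

uniformly on $E_n$. On $D_n$ the left side is at most $1+o(1)$, by (A) and (D).

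(i) Let $\varphi_n=\psi\mathbb 1_{E_n}/u_n$. Then $\phi_j\le C/u_n$ and $\phi_j^2m_j\le c/A_n^2$, so (9) and (12) hold. By (18) and Lemma 9, the set $E_n$ is negligible. Now (1) follows from (4) and (17).

(ii) Repeat the proof of Theorem 3(i) with $\varphi_n$ set to zero on $B_n$, as (17) permits. The variance bounds give $s_j\ge2/c-o(1)$. Hence $\mu$ is concentrated on $[2/c,1]$.

Conversely, if $c>2$, approximate $\nu$ by finitely supported measures on $(2/c,1)$, and use Proposition 8 with $s_0=2/c$.

If $c=2$, let $a=1+\nu\{1\}$ and $D=[0,1]$. Take $f=1/a$ and $\psi=\sqrt a$ on $[0,a]$, and $f=\psi=0$ elsewhere. Then $\hat w_n\le2$. By (3), replacing $D$ by $[0,a]$ increases $A_n^2/2$ by $\log a+o(1)$. So (4) for $[0,a]$, together with (8), gives the limit $\exp\{-ae^{-x}\}$. □

### 3.5. Proof of Proposition 5

Choose finitely supported laws $F_k$ on $[-k,k]$ such that every law is a weak limit of a subsequence. Put $n_k=2^{4^k}$. Define a measure $\Lambda_k$ of total mass $k$ by

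$$\Lambda_k((x,\infty))=\min\{k,-\log F_k(x)\}.$$

For each atom $x$, split the mass $\Lambda_k\{x\}/n_k$ into finitely many pieces not exceeding $n_k^{-4}$. We say that these pieces have stage $k$ and label $x$. Assign disjoint intervals of length 3 in $(0,\infty)$ to all pieces. Spread each piece uniformly over the middle third of its interval, and put $\psi=n_k^3(1+x/(2k^2))$ on the whole interval. Set $\psi=0$ elsewhere, and place the remaining mass on $[-2,-1]$.

Let $n=n_k$. Earlier stages contribute $O(n^2)$ to $\sup\psi|S_n|$. The centering terms of all other stages are $O(1)$. With probability tending to one, later stages receive no observations, stage $k$ receives some, and none of its pieces receives two. On this event,

$$\sup\psi|S_n|=n^3\big(1+\xi_k/(2k^2)\big)\sup|K|+O(n^2),$$

where $\xi_k$ is the largest label of an occupied piece of stage $k$. Finally,

$$\mathbf P(\xi_k\le x)=\big(1-\Lambda_k((x,\infty))/n\big)^n=F_k(x)+o(1).\qquad□$$

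## 4. Proof of Proposition 6

### 4.1. Corollaries from convergence at earlier times

By (K₀), there are $r\in(0,1/2)$ and $\kappa_0>0$ with $|K|\ge\kappa_0$ on $[-r,r]$. By (H) and Potter's bounds, there are $m_0$ and $c_0\in(0,1)$ such that

$$rh_m\ge2h_n\qquad\text{for }m_0\le m\le c_0n.\tag{19}$$

**Lemma 10.** *Let $C_0=4/\kappa_0$. There are numbers $\epsilon_m\to0$ such that*

$$\mathbf P\big(\overline\psi_{2h_n}(X)>C_0u_m\big)\le\epsilon_m/m\qquad\text{for }m_0\le m\le c_0n.\tag{20}$$

*Proof.* Let $(X_i')$ be an independent copy of the sample, and put

$$Y_i(t)=\psi(t)\Big[K\Big(\frac{t-X_i}{h_m}\Big)-K\Big(\frac{t-X_i'}{h_m}\Big)\Big].$$

These processes are independent and symmetric. Lévy's inequality for the uniform norm gives

$$\mathbf P\big(\max_{i\le m}\|Y_i\|>4u_m\big)\le2\mathbf P\Big(\Big\|\sum_{i\le m}Y_i\Big\|>4u_m\Big)\le4\mathbf P(\beta_m>2a_m)\to0.$$

Hence $m\mathbf P(\|Y_1\|>4u_m)\to0$.

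If $|X_1-X_1'|>h_m$, then $\|Y_1\|\ge\kappa_0\overline\psi_{rh_m}(X_1)$. For large $m$, this event has conditional probability at least $1/2$ given $X_1$. Therefore

$$\epsilon_m:=m\mathbf P\big(\overline\psi_{rh_m}(X)>C_0u_m\big)\to0,$$

and (19) completes the proof. □

### 4.2. Choice of the subsequence

By (W), there is a Lebesgue point $t$ of $f$ with $\psi(t)f(t)>0$. At this point $S_n(t)/\sqrt{nh}$ has a non-degenerate normal limit. Since $\mathbf P(\beta_n\le2a_n)\to1$, it follows that $a_n\to\infty$. So $u_n/n^\gamma\to\infty$ for $\gamma=(1-\eta)/3$, and the set

$$\mathcal N=\{n:\ u_m\le u_n(m/n)^\gamma\text{ for all }m\le n\}$$

is infinite. From now on $n\in\mathcal N$.

Let $Q_n(\delta)=n\mathbf P(\overline\psi_{2h_n}(X)>\delta u_n)$. For $0<\delta\le C_0c_0^\gamma$, take $m=\lfloor n(\delta/C_0)^{1/\gamma}\rfloor$. If $m\ge m_0$, then $C_0u_m\le\delta u_n$, and (20) gives $Q_n(\delta)\le\epsilon_mn/m$. If $m<m_0$, then $Q_n(\delta)\le n\le C\delta^{-1/\gamma}$. Thus, in this range of $\delta$,

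$$Q_n(\delta)\le C\delta^{-1/\gamma},\qquad Q_n(\delta)\to0\ \text{ for fixed }\delta.\tag{21}$$

Choose $\delta_n\ge1/\log n$ tending to zero so slowly that $Q_n(\delta_n)\to0$. With $\psi_j=\sup_{I_j}\psi$, we have

$$\sum_{j:\psi_j>y}p_j\le2\mathbf P\big(\overline\psi_{2h_n}(X)>y\big).\tag{22}$$

So, with probability tending to one, all windows $\Delta_j$ with $\psi_j>\delta_nu_n$ are empty. On the corresponding cells $S_n$ then equals the non-random function $-nh\,\mathbf Ef_n$. This proves (11).

### 4.3. Admissibility

We have $\phi_j\le\delta_n$. For an integer $q>1/\gamma$, relations (21) and (22) give

$$\sum_jm_j\phi_j^q\le2q\int_0^{\delta_n}\delta^{q-1}Q_n(\delta)\,d\delta\to0.$$

Suppose that the middle condition in (9) fails. Then $\phi_j^2m_j\ge c'>0$ along a subsequence, for some $j=j(n)$. In particular $m_j\to\infty$.

Take $t\in I_j$ with $\psi(t)\ge u_n\phi_j/2$, and let $m=\lfloor c_0n\rfloor$ and $\xi=K((t-X)/h_m)$. By (19), $\mathbf E\xi^2\ge\kappa_0^2p_j$. Also $(\mathbf E\xi)^2\le\mathbf P(\xi\ne0)\,\mathbf E\xi^2=o(\mathbf E\xi^2)$.

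Thus the variance of $S_m(t)$ is at least $m_j/C\to\infty$. Its summands are bounded, so it is asymptotically normal. The standard deviation of $\psi(t)S_m(t)$ is at least $u_n/C\ge u_m/C$. This contradicts $\mathbf P(\beta_m>2a_m)\to0$, and (9) is proved.

Finally, let $a_n\sim\sqrt{2\ell_n}$, and fix $\gamma'\in((1-\eta)/2,1/2)$. Then $u_m=o(m^{\gamma'})$. Applying (20) with $m=\lfloor y^{1/\gamma'}\rfloor$, we get

$$\mathbf P\big(\overline\psi_{2h_n}(X)>y\big)\le Cy^{-1/\gamma'},\qquad1\le y\le u_n.$$

Since $1/\gamma'>2$, inequality (22) yields $\sum_jp_j(u_n\phi_j)^2=O(1)$. This is (12). □

## 5. Proof of Proposition 7

### 5.1. Corollary from an inequality of Ehrhard

**Lemma 11.** *Let $M$ and $\sigma>0$ be as in (15), with $\mathbf EM\le\varepsilon\le1/8$. On $[1/2,\infty)$ the function $-\log\mathbf P(M>v)$ is locally absolutely continuous, and its derivative is $(1+O(\varepsilon))v/\sigma^2$. The constant in $O(\varepsilon)$ is absolute.*

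*Proof.* Let $\Phi$ be the standard normal distribution function. Ehrhard's inequality [9] states that $\Phi^{-1}$ of Gaussian measure is concave under Minkowski combinations of convex sets. Hence $g(v)=\Phi^{-1}(\mathbf P(M\le v))$ is concave.

Markov's inequality gives $g(2\varepsilon)\ge0$. One-dimensional marginals give $g(v)\le v/\sigma$, and then (15) gives $g(v)/v\to1/\sigma$. By concavity, for $v>2\varepsilon$,

$$\frac1\sigma\le g'(v)\le\frac v{\sigma(v-2\varepsilon)},\qquad\frac{v-2\varepsilon}\sigma\le g(v)\le\frac v\sigma.$$

The derivative in question is $g'\,\Phi'(g)/(1-\Phi(g))$, and the last ratio lies between $g$ and $g+1$. Since $\sigma\le2\mathbf EM\le2\varepsilon$, the assertion follows. □

### 5.2. Coupling

Put $Z_j=\sup_{I_j}\varphi_n|S_n|$, and let $N_j$ be the number of observations in $\Delta_j$.

If $m_j<1$, then $Z_j\le K_1\phi_j(N_j+1)$ and $\mathbf EN_j^q\le Cm_j$. Also $\mathbf EM_j^q\le C\phi_j^qm_j^{q/2}$. Hence

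$$\mathbf P(Z_j>1/2)+\mathbf P(M_j>1/2)\le Cm_j\phi_j^q.$$

By (9), we may set $\varphi_n=0$ on all these cells. From now on $j$ runs over the finite set where $m_j\ge1$ and $\phi_j>0$. There $\sum_j\phi_j^q\to0$ and $m_j\le\phi_j^{-q}$. Put

$$\tau_n=\max\{n^{-1/4},\ \sup_j\phi_j\sqrt{m_j}\}\to0.$$

Let $\pi_n$ be a Poisson variable with mean $n$, independent of the observations. Then $X_1,\dots,X_{\pi_n}$ form a Poisson process with intensity $nf$. With probability tending to one, $|\pi_n-n|\le\sqrt n/\tau_n$.

Let $N_j'$ count the $X_i\in\Delta_j$ with $|i-n|\le\sqrt n/\tau_n$. Since $\mathbf Ee^{N_j'}\le e^{2\mathbf EN_j'}$,

$$\mathbf P\big(N_j'>6p_j\sqrt n/\tau_n+y\big)\le e^{-y}.\tag{23}$$

Note that $\phi_jp_j\sqrt n/\tau_n\le\sqrt{p_j}$.

By the Komlós–Major–Tusnády theorem (see [12, Section 7.5]), a unit Poisson process $\Pi$ and a Wiener process $W$ can be coupled so that, for $T\ge1$ and $y>0$,

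$$\mathbf P\Big(\sup_{x\le T}|\Pi(x)-x-W(x)|>C\log T+y\Big)\le Ce^{-y/C}.\tag{24}$$

Apply this coupling independently on the intervals $[ih,(i+1)h)$, after the time change given by $nf$. Construct $G_n$ from the resulting Wiener processes.

Each window consists of two such intervals, and $\log m_j\le C\phi_j^{-1/2}$. Use (7), (23) and (24) with $y=\phi_j^{-1/2}$. For $e_j=C(\sqrt{\phi_j}+\sqrt{p_j})$ we obtain

$$\mathbf P\big(|Z_j-M_j|>e_j\text{ for some }j\big)\le o(1)+C\sum_j\exp\{-\phi_j^{-1/2}/C\}\to0.\tag{25}$$

Moreover, $\sum_je_j^{2q}\to0$, because $\sum_jp_j\le2$ and $\max_jp_j\to0$.

### 5.3. Proof of assertion (a)

Let $\Sigma_n=\sum_j\mathbf P(M_j>v_n)$. If $\sigma_j^2\ge\sqrt{e_j}$, then (10) and Lemma 11 give

$$\mathbf P(|M_j-v_n|\le e_j)\le C\sqrt{e_j}\,\mathbf P(M_j>v_n).$$

If $\sigma_j^2<\sqrt{e_j}$, then (15) gives $\mathbf P(M_j>1/2)\le Ce_j^{2q}$. Thus

$$\sum_j\mathbf P(|M_j-v_n|\le e_j)=o(1+\Sigma_n).\tag{26}$$

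Along a subsequence where $\Sigma_n$ is bounded, (a) follows from (25) and (26).

Now consider a subsequence where $\Sigma_n\to\infty$. The $M_j$ with even indices are independent, and so are those with odd indices. Hence both probabilities in (a) are at most

$$\exp\Big\{-\frac12\sum_j\mathbf P(M_j>v_n+e_j)\Big\}+o(1),$$

which tends to zero by (26). This proves (a). It also shows that $\Sigma_n=O(1)$ under the assumption of (b).

### 5.4. Proof of assertion (b)

Let $L_n=\lceil\tau_n^{-1/2}\rceil$. Some residue class of indices modulo $L_n$ contributes at most $\Sigma_n/L_n\to0$ to $\Sigma_n$. Remove it.

The remaining indices form blocks $B$ with independent maxima $M_B=\max_{j\in B}M_j$. By (10), $\mathbf EM_B\le2K_1L_n\tau_n\to0$. We ignore cells and blocks of zero variance, and put $s_B=\min_{j\in B}s_j$. For fixed real $y$, Lemma 11 gives, uniformly in $B$,

$$\mathbf P(M_B>v_n+\rho_ny)=\mathbf P(M_B>v_n)\,e^{-(1+o(1))s_By}.\tag{27}$$

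The same formula holds for single cells.

Suppose that $y\ge0$, or that the finite $s_j$ are bounded. Then the removed cells remain negligible at the level $v_n+\rho_ny$, and the last factor in (27) is $e^{-s_By}+o(1)$ uniformly. Also $\max_B\mathbf P(M_B>1/2)\to0$.

Let $\mu_n$ give mass $\mathbf P(M_B>v_n)$ to $s_B$, for every $B$. Its total mass is at most $\Sigma_n$. Independence of the blocks and (a) now yield (13). □

## 6. Proof of Proposition 8

### 6.1. Main lemma

We shall have $w=1$ on $D=[0,1]$. Then (3) gives

$$A_n^2/2=V(\ell_n)+o(1),\qquad V(\ell)=\ell+c_1\log\ell+c_2,$$

with constants $c_1,c_2$ depending on $K$.

Call $\chi$ a *profile* if it is an even $C^\infty$ function with values in $[0,1]$, is not identically zero, and vanishes outside $[-1,1]$ and on some interval $(-2\varepsilon_\chi,2\varepsilon_\chi)$. Put

$$\kappa=\max_r\int K^2(v)\chi(ve^{-r})\,dv,\qquad\Gamma(r)=\frac1\kappa\int K^2(v)\chi(ve^{-r})\,dv.$$

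We have $0<\kappa\le1$, and $\kappa$ can be made arbitrarily close to 1. The function $\Gamma$ is continuous, has bounded variation, and has maximum 1. For a large $r_0$, it vanishes on $[r_0,\infty)$ and satisfies $\Gamma(r)\le e^{r+r_0}/2$ everywhere.

Our building block is a point $t$ of weight 1 near which

$$f(t+x)=\chi(xe^y)/(s\kappa).\tag{28}$$

Its mass is at most $2e^{-y}/(s\kappa)$, and

$$\mathbf EG_n^2(t)=nh_n\,\Gamma(\ell_n-y)/s.\tag{29}$$

So the block matters only when $h_n$ is of order $e^{-y}$. The next lemma distributes the scales $y$ so that such blocks produce a prescribed multiple of $e^{-sx}$. Write $g(z)=2(1-\Phi(\sqrt{2z}))$, with $g(\infty)=0$.

**Lemma 12.** *Fix a profile, $s\in(0,1)$, $R\ge1$ and $\varepsilon>0$. There is a number $Y$ with the following property. Let $\theta:\mathbb R\to[0,R]$ have compact support in $[Y,\infty)$ and Lipschitz constant at most $1/Y$. Then there are finitely many points $y_i$ in the support of $\theta$ such that $\sum_ie^{-y_i}\le\varepsilon$ and*

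$$\Big|\sum_ig\Big(\frac{s(V(\ell)+x)}{\Gamma(\ell-y_i)}\Big)-\theta(\ell)e^{-sx}\Big|\le\varepsilon\tag{30}$$

*whenever $\ell\ge1$, $x\ge-R$ and $V(\ell)+x\ge1$.*

*Proof.* Introduce

$$J(v)=\int_{-r_0}^{r_0}g\big(sv/\Gamma(r)\big)e^{-sr}dr.$$

Recall that $g(z)\le e^{-z}$ and $g(z)\sim e^{-z}/\sqrt{\pi z}$. For each $\delta>0$, the set $\{\Gamma<1-\delta\}$ therefore contributes $o(J(v))$ as $v\to\infty$. It follows that

$$\log J(v)\sim-sv,\qquad J(v+x)/J(v)\to e^{-sx}.\tag{31}$$

By monotonicity, the last convergence is uniform on every half-line $[x_0,\infty)$.

Put $N(y)=\int_{-\infty}^y\theta(z)\,dz/J(V(z))$. For integers $1\le i\le N(\infty)$, let $y_i$ be the first point where $N=i$. Since $s<1$, relation (31) gives

$$\sum_ie^{-y_i}\le R\int_Y^\infty\frac{e^{-y}\,dy}{J(V(y))}\to0\qquad\text{as }Y\to\infty.\tag{32}$$

Let $v=V(\ell)+x$. The counting function of the $y_i$ differs from $N$ by less than 1. The function $u\mapsto g(sv/u)$ on $[0,1]$ has Lipschitz constant at most $\sup_zz^2|g'(z)|/(sv)$. Since $\Gamma$ has bounded variation, integration by parts shows that the sum in (30) equals

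$$\int_{-\infty}^{r_0}g\Big(\frac{sv}{\Gamma(r)}\Big)\frac{\theta(\ell-r)}{J(V(\ell-r))}\,dr+O(1/v).$$

Let $\ell\to\infty$. The following estimates are uniform in $\theta$ and in $x\ge-R$.

For $|r|\le r_0$, relation (31) gives $J(V(\ell-r))\sim e^{sr}J(V(\ell))$. So this range contributes

$$\big(\theta(\ell)+O(1/Y)\big)(1+o(1))\frac{J(v)}{J(V(\ell))}=\theta(\ell)e^{-sx}+O(1/Y)+o(1).$$

For $r=-r_0-z$ with $z>0$, we have $\Gamma(r)\le e^{-z}/2$. So this range contributes at most

$$C\int_0^\infty\exp\{-2sv(1+z)+3s(\ell+z)/2\}\,dz=o(1).$$

Hence there is $\ell_*$ such that (30) holds for all $\ell\ge\ell_*$ and all large $Y$.

If $\ell<\ell_*\le Y$, then $\theta(\ell)=0$. Using $g(z)\le1/z$ and $v\ge1$, we bound the sum in (30) by $Ce^{\ell_*}\sum_ie^{-y_i}$. By (32), this is at most $\varepsilon$ for large $Y$. □

### 6.2. Construction of the density and the weight

For each term $ae^{-sx}$ of $H_k$, choose a profile with $s\kappa>s_0$, and take $R=\max\{k,a\}$. Choose the corresponding numbers $\varepsilon$ so that the sum of $\varepsilon/(s\kappa)$ over the terms of $H_k$ is at most $2^{-k-3}$.

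Given $Y_1<Y_2<\cdots$, let $\theta_k$ be the piecewise linear function that vanishes outside $[Y_k,Y_{k+2}]$ and has its peak, of height 1, at $Y_{k+1}$. Let the $Y_k$ grow so fast that $Y_k\ge e^k$ and, for every term of $H_k$, we have $Y_k\ge(s\kappa)^{-2}$ and Lemma 12 applies to $a\theta_k$.

Enumerate all the points supplied by the lemma as $y_1,y_2,\dots$, with associated parameters $s_i,\kappa_i,\Gamma_i$. Place the $i$-th block (28) at $t_i=4i$. The total mass of the blocks is at most $1/4$.

Complete $f$ to a $C^\infty$ density by a function with compact support in $(-\infty,2)$. Choose this function equal to $1/4$ on $[0,1]$, with a separate bump of mass $1/4$ in $(-3,-2)$. For the moment, take the weight

$$\psi=2\cdot\mathbb 1_{[0,1]}+\sum_i\mathbb 1_{\{t_i\}}.$$

If $I_j$ contains $t_i$, then $p_j\le2\sqrt{y_i}\min\{h,e^{-y_i}\}\le2h\sqrt{\ell_n}$. If $I_j$ meets $D$, then $p_j\le Ch$. So $\varphi_n=\psi/(A_n\sqrt{nh})$ is admissible.

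Apply Proposition 7(a) with $v_n=(1+2x_n/A_n^2)^{1/2}$. The variables $G_n(t_i)$ are independent of each other and of the restriction of $G_n$ to $D$. By (4), (8) and Proposition 7(a) for $\varphi_n\mathbb 1_D$, the set $D$ contributes the factor $\exp\{-e^{-x_n}\}+o(1)$. By (29), the points $t_i$ contribute the factor

$$\prod_i(1-g_i),\qquad g_i=g\Big(\frac{s_i(A_n^2/2+x_n)}{\Gamma_i(\ell_n-y_i)}\Big).$$

Since $\sup_ig_i\to0$, this product is $\exp\{-\sum_ig_i\}+o(1)$.

Write $A_n^2/2+x_n=V(\ell_n)+x_n'$, so that $x_n'=x_n+o(1)$. Fix $k_0\ge-\inf_nx_n'$. For large $n$, the blocks coming from $H_1,\dots,H_{k_0}$ have $g_i=0$, and $\theta_k(\ell_n)=0$ for $k\le k_0$. Summing (30) over the remaining terms gives

$$\Big|\sum_ig_i-\sum_k\theta_k(\ell_n)H_k(x_n')\Big|\le2^{-k_0}.$$

As $k_0$ is arbitrary, this difference tends to zero.

Define $k_n$ by $Y_{k_n+1}\le\ell_n<Y_{k_n+2}$, and put $\vartheta_n=\theta_{k_n}(\ell_n)$. Then $\theta_{k_n+1}(\ell_n)=1-\vartheta_n$, and all other $\theta_k(\ell_n)$ vanish. All exponents are at most 1, so the main term in (14) is Lipschitz in $x_n$ with constant 1. We may therefore replace $x_n'$ by $x_n$, and (14) follows.

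It remains to smooth the weight. Replace $\mathbb 1_{\{t_i\}}$ by a $C^\infty$ function with values in $[0,1]$, equal to 1 at $t_i$, and supported in $|t-t_i|\le\epsilon_i$, where $\epsilon_i\le\varepsilon_\chi e^{-y_i}$. The quantity

$$\mathbf E\sup_{|t-t_i|\le\epsilon_i}|S_n(t)-S_n(t_i)|$$

vanishes whenever $h_n<\varepsilon_\chi e^{-y_i}$, and so for all but finitely many $n$. For each $n$ it tends to zero with $\epsilon_i$, since $K$ is bounded and continuous a.e. We can thus make it at most $2^{-i}/n$ for all $n$. Then $\beta_n$ changes by $O_{\mathbf P}(1/n)$, which preserves (14).

Outside $D$ we have $\psi f=0$, so (A) holds. Conditions (D) and (∂D) are immediate. Finally, if $(t-h,t+h)$ misses $D$, then either $\hat w_n(t)=0$, or $t$ is near some $t_i$ and $\hat w_n(t)\le2/(s_i\kappa_i)$. This gives ($\overline D_{2/s_0}$) when $s_0>0$. □

### 6.3. Proof of Theorem 3(iii)

Start from the example for Theorem 3(ii) with the given $\nu$. If $\nu=0$, take all $H_k=0$. We add blocks that act only through $\mathbf Ef_n$.

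Here $\sqrt{nh_n}=e^{\zeta\ell_n}$ with $\zeta=(1-\eta)/(2\eta)$. Fix a profile $\chi$ and put

$$B(r)=e^{\zeta r}\Big|\int K(v)\chi(ve^{-r})\,dv\Big|,\qquad a(\ell)=\sqrt{2(V(\ell)+\omega)}.$$

The function $B$ is continuous, vanishes for large $r$, and is $O(e^r)$ as $r\to-\infty$. By (K₀), it is not identically zero. Let $r_*$ be its smallest point of maximum.

For $i\ge i_0$, with $i_0$ large, put $y_i'=\ell_i-r_*$ and $t_i'=4i+2$. Near $t_i'$ define

$$f(t_i'+x)=2^{-i}\chi(xe^{y_i'}),\qquad\psi(t_i')=2^ie^{-\zeta y_i'}a(\ell_i)/B(r_*).$$

Take the required mass from the bump in $(-3,-2)$. For large $n$, this leaves the law of the old part of $\beta_n$ unchanged. Smooth the new point weights as in Subsection 6.2, again with total error $O_{\mathbf P}(1/n)$.

In the $i$-th new block, the supports of $f$ and $\psi$ are at distance at least $\varepsilon_\chi e^{-y_i'}=\varepsilon_\chi e^{r_*}h_i$. This distance can be at most $2h_n$ only if $i\ge c'n$, for a constant $c'>0$. Those blocks have total mass $O(2^{-c'n})$.

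This proves (T). It also shows that, with probability tending to one, $f_n(t_i')=0$ for all $i$. On that event the points $t_i'$ contribute

$$\sup_i\sqrt{nh_n}\,\psi(t_i')|\mathbf Ef_n(t_i')|=\sup_i\,a(\ell_i)\frac{B(r_*+\ell_n-\ell_i)}{B(r_*)}.\tag{33}$$

The term $i=n$ equals $a(\ell_n)$. Fix $\delta>0$. Terms with $\ell_i\le\ell_n+\delta$ are at most $a(\ell_n+\delta)$. If $z=\ell_i-\ell_n>\delta$, the choice of $r_*$ bounds the term by

$$a(\ell_n)(1+z/\ell_n)\min\{1-c_\delta,\ Ce^{-z}\}$$

with some $c_\delta>0$. For large $n$ this is at most $a(\ell_n)$, uniformly in $z$.

Hence (33) equals $A_n+(\omega+o(1))/A_n$. So $A_n(\beta_n-A_n)$ is the maximum of its old value and $\omega+o_{\mathbf P}(1)$, and its limit law is (6).

Finally, let $\nu=0$. Suppose that $(t-h,t+h)$ misses $D$ and $\hat w_n(t)>0$. Then, for some $i$, we have $\varepsilon_\chi e^{-y_i'}\le3h/2$ and $|t-t_i'|\le2h$. Therefore

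$$\overline\psi_{2h}(t)\ge\inf_{i\ge c'n}\psi(t_i'),$$

and the right side grows exponentially in $n$. For large $n$ such points are not restricted by ($\overline D_c$). So this condition holds for every $c>0$. □
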